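\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\rank}{rank}

\title{Symmetric Bessmertny{\u\i} Realizations and Changes of Variables in Characteristic 2 - A Sharp Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In characteristic $2$, a rational function of $n\geq 2$ variables need not have a symmetric Bessmertny{\u\i} realization. Sinha Babu and Welters showed that enlarging the coefficient field or adjoining variables never produces one. We study the same problem when arbitrary rational changes of variables are also allowed. The standard counterexamples then disappear, and one fixed substitution of degree $2^{n-1}$ makes every symmetric rational matrix realizable. We prove that this degree is optimal, already for a single scalar polynomial. Namely, we construct a polynomial over $\F_2$ such that any substitution of algebraically independent rational functions that makes it realizable does the same for every symmetric rational matrix. Such a substitution has Jacobian rank at most $1$, and if it is a finite substitution in $n$ variables then its degree is divisible by $2^{n-1}$. A Zariski-general polynomial of sufficiently large degree has the same property. For quotients of symmetric determinants, the same polynomials give the sharp degree $2^{n-2}$. The proofs combine differential algebra with heights over function fields.
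\end{abstract}

{\small\textit{MSC2020:} Primary 15A54; Secondary 15A22, 12H05, 12F15, 12F20, 11G50, 14G17, 93B15}

\section{Introduction}
Throughout, $\F$ is a field of characteristic $2$ and $z=(z_1,\ldots,z_n)$ is a tuple of $n\geq2$ indeterminates. We write $\K$ for a field extension of $\F$ and $w=(w_1,\ldots,w_N)$ for a second tuple of indeterminates, with $N\geq 1$. Powers of tuples are taken entrywise, as in $z^2=(z_1^2,\ldots,z_n^2)$. For a multi-index $\alpha$ we put $z^\alpha=\prod_i z_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. We will work with two kinds of representations.

\begin{definition}
A linear symmetric matrix pencil (sLP) is a matrix $A(z)=A_0+z_1A_1+\cdots+z_nA_n$ with $A_j=A_j^T\in\F^{m\times m}$. A matrix $F(z)\in\F(z)^{k\times k}$ has a \textbf{symmetric Bessmertny{\u\i} realization (SBR)} over $\F(z)$ if
\[
F(z)=A_{11}(z)-A_{12}(z)A_{22}(z)^{-1}A_{21}(z)
\]
for some sLP $A(z)=[A_{ij}(z)]_{i,j=1,2}$ with $\det A_{22}(z)\neq0$. An element of $\F(z)$ is a \textbf{symmetric determinantal quotient (SDQ)} over $\F(z)$ if it equals $\det A(z)/\det B(z)$ for two sLPs with $\det B(z)\neq 0$.
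\end{definition}

By Schur's determinant formula, a scalar function with an SBR is an SDQ. So is any polynomial with a symmetric determinantal representation, that is, any determinant of an sLP.

Our starting point is the following theorem. The characterization in (a) is due to Elsinger, Orzel and Welters \cite{EOW26}. Its differential form is \cite[Lemmas 1, 2 and Corollary 2]{SW26}, and (b) is contained in \cite[Theorem 3]{SW26}.

\begin{theorem}[Elsinger--Orzel--Welters; Sinha Babu--Welters]\label{thm:known}
Let $F(z)\in\F(z)^{k\times k}$. Then:
\begin{itemize}
\item[(a)] $F(z)$ has an SBR if and only if it is symmetric and its diagonal entries lie in $\F(z^2)+z_1\F(z^2)+\cdots+z_n\F(z^2)$. A function lies in this space if and only if all its second partial derivatives vanish. This also holds for $n=1$.
\item[(b)] If $N\geq n$ and $F(w_1,\ldots,w_n)$ has an SBR over $\K(w)$, then $F(z)$ has an SBR over $\F(z)$.
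\end{itemize}
\end{theorem}

Statement (b) concerns one embedding of $\F(z)$ into $\K(w)$, namely $z_i\mapsto w_i$. The aim of this paper is to determine how much of it survives for all the others.

\begin{definition}
A \textbf{substitution} is a tuple $\varphi\in\K(w)^n$, for any $\K$ and $N$, whose entries are algebraically independent over $\F$. It defines the field embedding $r(z)\mapsto r(\varphi)$. Its \textbf{rank} is the rank over $\K(w)$ of the Jacobian matrix $[\partial\varphi_i/\partial w_a]$. It is \textbf{finite} if $N=n$ and $\deg\varphi:=[\K(w):\K(\varphi)]$ is finite.
\end{definition}

When $\K=\F$, the substitutions of rank $n$ are those for which $\F(w)/\F(\varphi)$ is separable. They include the birational changes of variables, which are the finite substitutions of degree $1$.

Statement (b) already fails for these. A function $az_1+b$ with $a,b\in\F(z_2,\ldots,z_n)$ and $a\neq0$ can be taken as the new variable $w_1$, and then it has an SBR. This removes the counterexamples $z_1z_2$, $z_1z_2/z_3$ and $z_1z_2+z_3$ of \cite[Examples 1.3--1.5]{EOW26}. The last of these is also the example of Grenet, Monteil and Thomass\'e \cite{GMT13} of a polynomial with no symmetric determinantal representation. Moreover, any scalar function is a formal coordinate at a point where it is regular with nonzero differential, so there is no local obstruction at such points. One might therefore expect every scalar function to become realizable after some separable substitution.

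We show that this fails in the strongest possible way. There are polynomials that become realizable only under the substitutions that make everything realizable.

\begin{definition}\label{def:universal}
A polynomial $f\in\F[z]$ is a \textbf{universal counterexample} if the following statements hold for every substitution $\varphi$:
\begin{itemize}
\item[(i)] If $f(\varphi)$ has an SBR over $\K(w)$, then $\rank\varphi\leq1$ and $F(\varphi)$ has an SBR over $\K(w)$ for every symmetric matrix $F$ with entries in $\F(z)$.
\item[(ii)] If $f(\varphi)$ is an SDQ over $\K(w)$, then $\rank\varphi\leq2$ and $r(\varphi)$ is an SDQ over $\K(w)$ for every $r\in\F(z)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
For every $n\geq2$ the following statements are true:
\begin{itemize}
\item[(a)] The polynomial $f_n\in\F_2[z]$ defined in \eqref{eq:fn} below, which has degree $O(n^{13})$, is a universal counterexample over every field of characteristic $2$.
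\item[(b)] There is an integer $d_0(n)$ such that, for $d\geq d_0(n)$, a general polynomial of degree at most $d$ is a universal counterexample. Precisely, there is a nonzero polynomial $\Delta_{n,d}$ over $\F_2$, in the coefficients of $f$, such that over every field $\F$ of characteristic $2$, each $f\in\F[z]$ with $\deg f\leq d$ and $\Delta_{n,d}(f)\neq0$ is a universal counterexample.
\end{itemize}
\end{theorem}

Thus, for a general polynomial of large degree, non-realizability persists under every substitution of rank at least $2$. Statement (b) also strengthens the observation of \cite{SW26} that counterexamples are abundant, since it holds in all rational coordinate systems at once. We do not compute $d_0(n)$. Over a small finite field (b) may yield no polynomial, and (a) covers that case. The main application is the following sharp bound.

\begin{theorem}\label{thm:degree}
Let $f\in\F[z]$ be a universal counterexample, for instance $f_n$. Then:
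\begin{itemize}
\item[(a)] After the substitution $(w_1,w_2^2,\ldots,w_n^2)$, which has degree $2^{n-1}$, every symmetric matrix over $\F(z)$ has an SBR. If $\varphi$ is any finite substitution such that $f(\varphi)$ has an SBR, then $2^{n-1}$ divides $\deg\varphi$.
\item[(b)] After the substitution $(w_1,w_2,w_3^2,\ldots,w_n^2)$, which has degree $2^{n-2}$, every element of $\F(z)$ is an SDQ. If $\varphi$ is any finite substitution such that $f(\varphi)$ is an SDQ, then $2^{n-2}$ divides $\deg\varphi$.
\end{itemize}
\end{theorem}

The lower bound in (b) applies in particular to symmetric determinantal representations, although we prove sharpness only for quotients.

The closest earlier results are the obstructions of \cite{GMT13,EOW26,SW26}, all of which refer to a fixed set of variables. Ishitsuka and Ito \cite{II17} showed that symmetric determinantal representations of plane curves can require a purely inseparable extension, but of the coefficient field. Our methods borrow from Diophantine geometry. For Theorem \ref{thm:main}(a) we bound heights by differentiating an equation, as in the Mason--Stothers theorem \cite{Mas84}; general height inequalities of this kind in positive characteristic are due to Kim \cite{Kim97}. For Theorem \ref{thm:main}(b) we follow a strategy of Brotbek \cite{Bro17} and Brotbek--Darondeau \cite{BD18}, in which positivity is proved for special equations containing high powers and then passes to general ones by the openness of ampleness. We use a decomposition over Frobenius powers where they use differentials. The resulting statement is related to the theorem of Riedl and Woolf \cite{RW18} that very general hypersurfaces of large degree in positive characteristic contain no rational curves. In our setting the equation is allowed to vary along the curve.

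Sec.\ \ref{sec:diff} contains the differential algebra that we need. In Sec.\ \ref{sec:heights} we reduce Theorem \ref{thm:main} to a statement about rational functions of one variable. The two parts of that theorem are proved in Secs.\ \ref{sec:explicit} and \ref{sec:general}, and Theorem \ref{thm:degree} in Sec.\ \ref{sec:degree}. An appendix identifies the substitutions of rank $n$ that leave realizability unchanged and discusses the homogeneous case.

\section{Differential Algebra}\label{sec:diff}
Write $\partial_a=\partial/\partial w_a$ and $C=\K(w^2)$. The field $C$ is the field of constants of these commuting derivations, and it contains every square in $\K(w)$. The multilinear monomials form a basis of $\K(w)$ over $C$ (see \cite{SW26}). In particular, $[\K(w):C]=2^N$ and $\partial_a^2=0$.

For $r\in\K(w)$ and $1\leq a,b,c\leq N$, define
\[
\Theta_{abc}(r)=\partial_a\partial_b(r\,\partial_cr).
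\]
This is a quadratic form over $C$: if $r_j\in\K(w)$ and $y_j\in C$, then
\begin{equation}\label{eq:polar}
\Theta_{abc}\Big(\sum_jy_jr_j\Big)=\sum_j\Theta_{abc}(r_j)\,y_j^2+\sum_{i<j}\partial_a\partial_b\partial_c(r_ir_j)\,y_iy_j.
\end{equation}
The next lemma is a differential counterpart of the factorization condition in \cite[Theorem 4.2]{GMT13}.

\begin{lemma}\label{lem:SDQ}
An element $r\in\K(w)$ is an SDQ if and only if $\Theta_{abc}(r)=0$ for all $a,b,c$.
\end{lemma}
\begin{proof}
We may assume $r\neq0$. Then $\Theta_{abc}(r)=r^2\lambda_{abc}(r)$, where
\[
\lambda_{abc}(r)=\partial_a\partial_b(\partial_cr/r),
\]
and $\lambda_{abc}$ takes products to sums. Let $A=A_0+\sum_aw_aA_a$ be an invertible sLP with inverse $S$. From $\partial_c(\det A)/\det A=\operatorname{tr}(SA_c)$ and $\partial_aS=SA_aS$ we obtain
\[
\lambda_{abc}(\det A)=\operatorname{tr}(SA_aSA_bSA_c)+\operatorname{tr}(SA_bSA_aSA_c).
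\]
All the factors are symmetric, so transposition and a cyclic shift show that the two traces are equal. Their sum is zero, and hence $\lambda_{abc}$ vanishes on every nonzero SDQ.

Conversely, suppose that all $\lambda_{abc}(r)$ vanish. We use induction on the number of indices $c$ with $\partial_cr\neq0$. If there are none, then $r$ has an SBR. Otherwise choose one and put $u=\partial_cr/r\neq0$. By Theorem \ref{thm:known}(a), $u$ has an SBR, so it is an SDQ. Hence $\partial_cr=ur$ satisfies the same equations as $r$. It is killed by $\partial_c$ and by each $\partial_a$ that kills $r$, so it is an SDQ by induction. Taking block diagonal sums of pencils shows that $r=(\partial_cr)/u$ is an SDQ.
\end{proof}

The following relation between rank and degree is standard, and we include a proof.

\begin{lemma}\label{lem:rank}
Let $\varphi$ be a substitution of rank $\rho$. Then:
\begin{itemize}
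\item[(i)] The field $C(\varphi)$ is spanned over $C$ by the $\varphi^\alpha$ with $\alpha\in\{0,1\}^n$ and $|\alpha|\leq\rho$.
\item[(ii)] If $\varphi$ is finite, then $2^{n-\rho}$ divides $\deg\varphi$.
\end{itemize}
\end{lemma}
\begin{proof}
Adjoining a new element of $\K(w)$ to a field between $C$ and $\K(w)$ doubles its degree over $C$. Thus $[\K(w):C(\varphi)]=2^s$ for some $s$, and $\K(w)$ is generated over $C(\varphi)$ by $s$ elements. The derivations $\sum_av_a\partial_a$ with $v$ in the kernel of the Jacobian matrix form a $\K(w)$-vector space of dimension $N-\rho$. They vanish on $C(\varphi)$, so they are determined by their values on these $s$ elements. Hence $s\geq N-\rho$, which gives (ii) because $\K(\varphi)\subseteq C(\varphi)$. It also gives $[C(\varphi):C]\leq2^\rho$. So $C(\varphi)$ is generated over $C$ by at most $\rho$ of the $\varphi_i$, and (i) follows.
\end{proof}

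\section{Heights and Free Tuples}\label{sec:heights}
Let $\E$ be an algebraically closed field of characteristic $2$ and $x$ an indeterminate. A prime denotes $d/dx$. Write a tuple $\psi\in\E(x)^m$ as $\psi_i=P_i/P_0$, where $P_0,\ldots,P_m\in\E[x]$ have no common factor. Its \emph{height} is
\[
h(\psi)=\max_{0\leq i\leq m}\deg P_i.
\]
For $u,v\in\E(x)$ and a nonconstant polynomial $p$ over $\E$ in one variable, one checks directly that
\begin{gather*}
h(\psi)\leq\sum_ih(\psi_i),\qquad h(\psi^2)=2h(\psi),\qquad h(uv)\leq h(u)+h(v),\\
h(u')\leq2h(u),\qquad h(p(u))=(\deg p)\,h(u).
\end{gather*}

\begin{lemma}\label{lem:root}
If $\tau\in\E(x)$ is a root of a nonzero polynomial over $\E(x)$ with tuple of coefficients $\gamma$, then $h(\tau)\leq h(\gamma)$.
\end{lemma}
\begin{proof}
After clearing denominators, the coefficients are polynomials of degree at most $h(\gamma)$. If $\tau\neq0$, its reduced numerator divides the lowest nonzero coefficient and its reduced denominator divides the highest one.
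\end{proof}

Realizability of $f(\varphi)$ forces a linear or quadratic relation among the components of $f$ over $\F[z^2]$. The coefficients of this relation have height bounded in terms of $\varphi$ alone, whatever the degree of $f$. The next definition excludes such relations. Let $\cA_2=\{\alpha\in\{0,1\}^n:|\alpha|\leq2\}$.

\begin{definition}\label{def:free}
A finite tuple $g=(g_\alpha)$ of polynomials in $\F[z]$ is \textbf{free} if $\Gamma(g(\psi))\neq0$ whenever
\begin{itemize}
\item[(i)] $\E\supseteq\F$ is algebraically closed, $\psi\in\E(x)^n$ has entries algebraically independent over $\F$, and $h(\psi)>0$;
\item[(ii)] $\Gamma$ is a nonzero quadratic form whose coefficients are polynomials in $\E[x]$ of degree at most $2n\,h(\psi)$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:free}
Suppose $\cA_2\subseteq\cA\subseteq\{0,1\}^n$ and $(g_\alpha)_{\alpha\in\cA}$ is free. Then
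\begin{equation}\label{eq:decomp}
f(z)=\sum_{\alpha\in\cA}z^\alpha g_\alpha(z^2)
\end{equation}
is a universal counterexample.
\end{proposition}
\begin{proof}
Let $\varphi$ be a substitution. If $\varphi\in\K^n$, the conclusions in Definition \ref{def:universal} are immediate. Otherwise write $\varphi_i=P_i/P_0$, where $P_0,\ldots,P_n\in\K[w]$ have no common factor, and put $e=\max_i\deg P_i>0$.

We first restrict to a generic line. Let $\xi,\eta$ be new $N$-tuples of indeterminates, let $\E$ be an algebraic closure of $\K(\xi,\eta)$, and let $\iota:\K(w)\to\E(x)$ be the embedding $w\mapsto\xi+x\eta$. It sends a polynomial of total degree $d$ to a polynomial of degree $d$ in $x$. As $\xi\mapsto\xi+x\eta$ defines an automorphism of $\K[\xi,\eta,x]$, the $\iota(P_i)$ have no common factor in that ring. By Gauss's lemma they have none in $\K(\xi,\eta)[x]$, and so none in $\E[x]$. Thus $h(\iota(\varphi))=e$, and $\psi=\iota(\varphi^2)$ has height $2e$.

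Put $y_\alpha=g_\alpha(\varphi^2)\in C$. Freeness gives the following statement, in which the linear case follows from the quadratic case on multiplying by a variable.
\begin{itemize}
\item[$(*)$] No nonzero linear or quadratic form with coefficients in $\K[w]$ of degree at most $4ne$ vanishes at $(y_\alpha)$.
\end{itemize}
The elements $m_\alpha=P_0^{2n}\varphi^\alpha$ are polynomials of degree at most $2ne$. We have $P_0^{2n}\in C$ and
\[
P_0^{2n}f(\varphi)=\sum_{\alpha\in\cA}y_\alpha m_\alpha.
\]
We now verify the two statements in Definition \ref{def:universal}.

(i): Suppose $f(\varphi)$ has an SBR. By Theorem \ref{thm:known}(a), $\sum_\alpha y_\alpha\,\partial_a\partial_bm_\alpha=0$ for all $a,b$. By $(*)$, $\partial_a\partial_b\varphi^\alpha=0$ for all $\alpha\in\cA$. For $i\neq j$ it follows that
\[
\partial_a\varphi_i\,\partial_b\varphi_j+\partial_b\varphi_i\,\partial_a\varphi_j
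=\partial_a\partial_b(\varphi_i\varphi_j)+\varphi_i\,\partial_a\partial_b\varphi_j+\varphi_j\,\partial_a\partial_b\varphi_i=0.
\]
So all $2\times2$ minors of the Jacobian matrix vanish, and $\rank\varphi\leq1$. By Lemma \ref{lem:rank}(i), each $\partial_a\partial_b$ vanishes on $C(\varphi)$, which contains $\F(\varphi)$. By Theorem \ref{thm:known}(a), every symmetric $F(\varphi)$ has an SBR.

(ii): Suppose $f(\varphi)$ is an SDQ. Fix $a,b,c$ and write $\delta=\partial_a\partial_b\partial_c$. By Lemma \ref{lem:SDQ}, $\Theta_{abc}(\sum_\alpha y_\alpha m_\alpha)=0$. The coefficients in the expansion \eqref{eq:polar} are polynomials of degree at most $4ne$, so by $(*)$ they all vanish. That is,
\begin{equation}\label{eq:vanish}
\Theta_{abc}(\varphi^\alpha)=0,\qquad\delta(\varphi^\alpha\varphi^\beta)=0\qquad(\alpha,\beta\in\cA,\ \alpha\neq\beta).
\end{equation}
Let $u_1,u_2,u_3$ be entries of $\varphi$ with distinct indices. We have the identity
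\[
\sum_{\emptyset\neq J\subseteq\{1,2,3\}}\Big(\prod_{i\notin J}u_i\Big)\,\delta\Big(\prod_{i\in J}u_i\Big)
=\det\begin{bmatrix}\partial_au_i&\partial_bu_i&\partial_cu_i\end{bmatrix}_{i=1,2,3}.
\]
Indeed, when the left side is expanded by the Leibniz rule, a term in which exactly $j$ of the three factors are differentiated occurs $2^{3-j}$ times. Only the terms with $j=3$ survive, and they sum to the determinant. By \eqref{eq:vanish} the left side is zero, so $\rank\varphi\leq2$. By Lemma \ref{lem:rank}(i), \eqref{eq:polar} and \eqref{eq:vanish}, every $\Theta_{abc}$ vanishes on $C(\varphi)$. Lemma \ref{lem:SDQ} now shows that every $r(\varphi)$ is an SDQ.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(a)}\label{sec:explicit}
The construction uses a function of two variables whose height is at least the sum of the heights of its arguments. Let
\[
T(u,v)=\frac{u^{28}+u}{v^{25}+v^{12}}.
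\]

\begin{lemma}\label{lem:T}
If $u,v\in\E(x)$ are each transcendental over $\F_2$, then
\[
h(T(u,v))\geq h(u)+h(v).
\]
\end{lemma}
\begin{proof}
The element $t=T(u,v)$ is defined and nonzero. We may assume $h(u)+h(v)>0$. If $u'=v'=0$, then $u=u_1^2$ and $v=v_1^2$ in $\E(x)$, and $t=T(u_1,v_1)^2$. Passing to $u_1,v_1$ halves all three heights. After finitely many such steps we may assume that $u'$ and $v'$ are not both zero.

Differentiating the equation $u^{28}+u=t\,v^{12}+(tv)\,v^{24}$ gives
\[
u'+t'\,v^{12}+(tv)'\,(v^{12})^2=0.
\]
The coefficients $u',t',(tv)'$ are not all zero, since otherwise $u'=0$ and $tv'=0$. By Lemma \ref{lem:root},
\[
12h(v)\leq h(u')+h(t')+h((tv)')\leq2h(u)+4h(t)+2h(v).
\]
The undifferentiated equation gives
\[
28h(u)\leq h(t)+25h(v).
\]
If $h(t)<h(u)+h(v)$, then the first inequality implies $h(v)<h(u)$ and the second implies $27h(u)<26h(v)$. These are incompatible.
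\end{proof}

Define $t_1(z_1)=z_1$ and, for $n\geq2$,
\[
t_n(z)=T\big(t_m(z_1,\ldots,z_m),\,t_{n-m}(z_{m+1},\ldots,z_n)\big),\qquad m=\lceil n/2\rceil.
\]
Each $t_n$ is a nonconstant rational function over $\F_2$. Its value at a tuple that is algebraically independent over $\F_2$ is therefore transcendental over $\F_2$. For every such tuple $\psi\in\E(x)^n$, Lemma \ref{lem:T} and induction give
\begin{equation}\label{eq:tn}
h(t_n(\psi))\geq\sum_ih(\psi_i)\geq h(\psi).
\end{equation}
Write $t_n=p/q$ in lowest terms in $\F_2[z]$. One application of $T$ multiplies a common bound for the degrees of the numerators and denominators by at most $53$. Hence $p$ and $q$ have degree at most $53^{\lceil\log_2n\rceil}\leq53n^6$.

List the elements of $\cA_2$ lexicographically as $\alpha(0),\ldots,\alpha(M-1)$, where $M=1+n(n+1)/2$. Put $s_j=j+2Mj^2$ and $s=s_{M-1}$, and define
\begin{equation}\label{eq:fn}
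f_n(z)=\sum_{j=0}^{M-1}z^{\alpha(j)}\big(p(z)^{s_j}q(z)^{s-s_j}\big)^{4n+2}.
\end{equation}
Since $s=O(n^6)$, the degree of $f_n$ is $O(n^{13})$.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
As $p$ and $q$ have coefficients in $\F_2$, the polynomial $f_n$ has the form \eqref{eq:decomp} with $\cA=\cA_2$ and $g_{\alpha(j)}=(p^{s_j}q^{s-s_j})^{2n+1}$. By Proposition \ref{prop:free} it suffices to show that $g$ is free.

Let $\psi$ and $\Gamma=\sum_{i\leq j}\gamma_{ij}Y_iY_j$ be as in Definition \ref{def:free}, and suppose $\Gamma(g(\psi))=0$. Put $\tau=t_n(\psi)^{2n+1}$. Dividing by a power of $q(\psi)\neq 0$ gives
\[
\sum_{i\leq j}\gamma_{ij}\,\tau^{s_i+s_j}=0.
\]
Since $i+j<2M$, the exponent $s_i+s_j$ determines $i+j$ and $i^2+j^2$, and hence the pair $i\leq j$. Thus the exponents are distinct, and Lemma \ref{lem:root} gives $h(\tau)\leq2n\,h(\psi)$. But \eqref{eq:tn} gives $h(\tau)\geq(2n+1)h(\psi)$, which is a contradiction because $h(\psi)>0$.
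\end{proof}

\begin{example}
For SBRs in two variables there is a shorter formula. Let
\[
r(z)=z_1+z_2\,T(z_1,z_2)^2+z_1z_2\,T(z_1,z_2)^4.
\]
Then $r(\varphi)$ has no SBR for any substitution $\varphi$ of rank $2$. To see this, use the notation in the proof of Proposition \ref{prop:free}. The equation $\iota\big(\partial_a\partial_b(P_0^2\,r(\varphi))\big)=0$ is a polynomial equation for $\iota(T(\varphi))^2$ with coefficients of degree less than $2e$. By Lemma \ref{lem:T} this element has height at least $2e$, so by Lemma \ref{lem:root} the coefficients vanish. Hence every $\partial_a\partial_b$ kills $\varphi_1$, $\varphi_2$ and $\varphi_1\varphi_2$, which forces $\rank\varphi\leq1$.
\end{example}

\section{Proof of Theorem \ref{thm:main}(b)}\label{sec:general}
We use two theorems of Grothendieck. First, the closed subschemes of a projective space over $\F_2$ with a given Hilbert polynomial are parametrized by a projective scheme, the Hilbert scheme. Every flat family of such subschemes is pulled back from its universal family \cite{Gro61}. Second, given a line bundle on a scheme that is proper over a noetherian base, the set of points of the base over which it is ample on the fibre is open \cite[Th\'eor\`eme 4.7.1]{EGA}.

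The first lemma says that a moving subvariety of large codimension must have large height if it follows the image of a curve under a general map of large degree. The degree of a morphism from $\PP^1$ to a projective space is the degree of the pullback of $\cO(1)$.

\begin{lemma}\label{lem:ample}
Let $R>2n$ and $\kappa>0$. Let $\cH$ be a nonempty closed subscheme of a projective space over $\F_2$, and let $\cV\subseteq\cH\times\PP^{R-1}$ be a closed subscheme whose fibres $V_t$ have codimension at least $2n+1$ in $\PP^{R-1}$. For every sufficiently large $D$, the affine space over $\F_2$ of $R$-tuples of forms of degree $D$ on $\PP^n$ has a nonempty open subset $U$ with the following property. For every algebraically closed $\E\supseteq\F_2$, each $G\in U(\E)$ defines a morphism $\PP^n_\E\to\PP^{R-1}_\E$, and
\[
\deg\mu\geq\kappa\deg\chi
\]
for all morphisms $\mu:\PP^1_\E\to\cH_\E$ and $\chi:\PP^1_\E\to\PP^n_\E$ such that $(\mu,G\circ\chi)$ maps into $\cV_\E$.
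\end{lemma}
\begin{proof}
Let $s=\dim\cH+1$, and let $\cL$ denote $\cO_\cH(1)$ and its pullbacks. We begin by working over $\overline{\F}_2$. Fix $s'$ with $s\leq s'<2s$, and let $W$ be the space of $R$-tuples $H$ of forms of bidegree $(s,s')$ on $\PP^n\times\PP^n$.

Such forms take arbitrary values at any $s$ distinct points $p_1,\ldots,p_s$. Indeed, for $j\neq i$ choose a form of bidegree $(1,1)$ that vanishes at $p_j$ but not at $p_i$. Multiply these $s-1$ forms together and by a form of the remaining bidegree that does not vanish at $p_i$.

Consider the tuples $(t,p_1,\ldots,p_s,H)$, with the $p_i$ distinct, such that each $H(p_i)$ lies in the affine cone over $V_t$. By the previous paragraph they form a set of dimension at most
\[
\dim\cH+2ns+\dim W-(2n+1)s=\dim W-1.
\]
So a general $H\in W$ occurs in no such tuple. Since $R>2n$, the entries of a general $H$ also have no common zero. Fix an $H$ with both properties, and let $Z_H\subseteq\cH\times\PP^n\times\PP^n$ be the inverse image of $\cV$ under $\mathrm{id}\times H$. The projection $Z_H\to\cH$ is projective with finite fibres, so it is finite and $\cL$ is ample on $Z_H$. Hence $\cL^m\otimes\cO(-1,-1)$ is ample on $Z_H$ for all large $m$. Choose one $m$ that works for all of the finitely many $s'$.

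For $D\geq2s$, write $D=rs+s'$ with $r\geq1$ and $s\leq s'<2s$. The tuples $G$ of degree $D$ with no common zero form an open subscheme $U_0$ of the affine space over $\F_2$. The inverse images $Z_G\subseteq\cH\times\PP^n$ of $\cV$ under $\mathrm{id}\times G$ form a projective family over $U_0$. Let $U\subseteq U_0$ be the open set over which $\cL^m\otimes\cO(-r-1)$ is ample on $Z_G$.

This set is nonempty. The map $\zeta\mapsto(\zeta^r,\zeta)$ is a closed embedding $\PP^n\to\PP^n\times\PP^n$ that pulls $\cO(1,1)$ back to $\cO(r+1)$. For $G(\zeta)=H(\zeta^r,\zeta)$ it identifies $Z_G$ with a closed subscheme of $Z_H$, so $G\in U(\overline{\F}_2)$.

Finally, ampleness is unchanged by extension of the ground field. If $G\in U(\E)$ and $\mu,\chi$ are as in the statement, then $(\mu,\chi)$ maps $\PP^1_\E$ into $Z_G$, and so $m\deg\mu-(r+1)\deg\chi\geq0$. For large $D$ we have $(r+1)/m\geq\kappa$.
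\end{proof}

A relation $\Gamma=0$ has codimension $1$ only. The second lemma raises its codimension by viewing it over a subfield of Frobenius powers.

\begin{lemma}\label{lem:split}
Let $Q\geq2$ be a power of $2$, let $X=x^Q$, and let $\Omega$ be an algebraic closure of $\E(X)$. Let $\Lambda$ be an $M\times R$ matrix over $\E(x)$ that maps $\E(X)^R$ onto $\E(x)^M$, and let $\Gamma$ be a nonzero quadratic form over $\E(x)$ in $M$ variables. Write
\[
\Gamma(\Lambda y)=\sum_{j=0}^{Q-1}x^j\,\Gamma_j(y),
\]
where the $\Gamma_j$ are quadratic forms over $\E(X)$. Then the common zero set of the $\Gamma_j$ in $\Omega^R$ has codimension at least $Q/2$.
\end{lemma}
\begin{proof}
The algebra $S=\E(x)\otimes_{\E(X)}\Omega$ has the $\Omega$-basis $1,x,\ldots,x^{Q-1}$ and is isomorphic to $\Omega[\varepsilon]/(\varepsilon^Q)$. The zero set in question is the inverse image of $\{Y\in S^M:\Gamma(Y)=0\}$ under the surjective $\Omega$-linear map $\Lambda:\Omega^R\to S^M$. So it suffices to bound the codimension of the latter set.

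After scaling $\Gamma$ and making a linear change of variables over $\E(x)$, we may assume that $\Gamma=Y_1^2+uY_1+v$, where $u$ and $v$ depend only on $Y_2,\ldots,Y_M$. Fix $Y_2,\ldots,Y_M\in S$. The difference $\theta$ of two solutions $Y_1$ satisfies $\theta(\theta+u)=0$, so $\theta$ or $\theta+u$ lies in $\varepsilon^{Q/2}S$. Hence the solutions $Y_1$ form a set of dimension at most $Q/2$ in the $Q$-dimensional space $S$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\cA=\{0,1\}^n$ and $d_\alpha=\lfloor(d-|\alpha|)/2\rfloor$. For $d\geq n$, formula \eqref{eq:decomp} identifies the polynomials of degree at most $d$ with the tuples $g=(g_\alpha)$ such that $\deg g_\alpha\leq d_\alpha$. By Proposition \ref{prop:free}, it suffices to find a nonempty open set of such tuples, defined over $\F_2$, all of whose points are free. Any principal open set contained in it and nonempty then supplies $\Delta_{n,d}$.

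\emph{Step 1: Parametrizing the tuples.} Fix a power $Q\geq4n+2$ of $2$, and for large $d$ put
\[
D=\Big\lfloor\frac{\min_\alpha d_\alpha}{Q}\Big\rfloor-n,\qquad\ell_\alpha=d_\alpha-QD,\qquad\ell=nQ+Q+n.
\]
Then $nQ\leq\ell_\alpha\leq\ell$. Let $I$ be the set of pairs $(\alpha,\beta)$ with $\alpha\in\cA$ and $\beta$ a multi-index with $|\beta|\leq\ell_\alpha$, and let $R=|I|$. Note that $R\geq Q>2n+1$, and that only finitely many sets $I$ occur as $d$ varies. To a tuple $G=(G_{\alpha\beta})_{(\alpha,\beta)\in I}$ of forms of degree $D$ on $\PP^n$ we associate $g=\pi(G)$, where
\[
g_\alpha(z)=\sum_{|\beta|\leq\ell_\alpha}z^\beta\,G_{\alpha\beta}(1,z_1^Q,\ldots,z_n^Q).
\]
The linear map $\pi$ is onto the space of tuples with $\deg g_\alpha\leq d_\alpha$. To see this, remove factors $z_i^Q$ from a monomial of degree at most $d_\alpha$ until $D$ have been removed or none is left. The remaining monomial has degree at most $\ell_\alpha$ in the first case, and at most $n(Q-1)$ in the second.

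\emph{Step 2: Defining the open set.} Consider the affine space over $\F_2$ of $(2n+1)$-tuples of quadratic forms in $R$ variables. Let $\cB$ be the open subset of tuples that cut out a subscheme of codimension $2n+1$ in $\PP^{R-1}$. These complete intersections form a flat family with a single Hilbert polynomial, so they define a morphism $\sigma:\cB\to\cH$ to a Hilbert scheme. Let $\cV$ be the universal family, whose fibres all have codimension $2n+1$, and fix a projective embedding of $\cH$.

Cover $\cB$ by finitely many open sets, on each of which $\sigma$ is given by polynomials with no common zero there. Let $\nu$ bound the degrees of these polynomials. All of these data depend only on $n$ and $I$. Apply Lemma \ref{lem:ample} with
\[
\kappa=\nu(n+\ell)+1.
\]
As there are finitely many $I$ and $D\to\infty$ with $d$, this gives a nonempty open set $U$ for all $d\geq d_0(n)$. Since $\pi$ is a surjective linear map, $\pi(U)$ is nonempty and open.

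\emph{Step 3: Reducing to a separable parametrization.} Suppose that a point $g$ of $\pi(U)$ is not free. Then $\Gamma(g(\psi))=0$ for some $\E$, $\psi$ and $\Gamma$ as in Definition \ref{def:free}. Choose them with $e=h(\psi)$ minimal. As $\E$ is algebraically closed, $g=\pi(G)$ for some $G\in U(\E)$.

We claim that $\psi_i'\neq0$ for some $i$. Otherwise $\psi(x)=\tilde\psi(x^2)$ with $h(\tilde\psi)=e/2$. Write $\Gamma=\Gamma^{(0)}+x\Gamma^{(1)}$, where both forms have coefficients in $\E[x^2]$. Since the entries of $g(\psi)$ lie in $\E(x^2)$, both forms vanish at $g(\psi)$. One of them is nonzero, and its coefficients have degree at most $ne$ in $x^2$. Renaming $x^2$ as $x$ contradicts the minimality of $e$.

Put $X=x^Q$. For the index $i$ just found, $\E(x)$ is separable over $\E(\psi_i)$ and purely inseparable over $\E(X)$. Hence $\E(x)=\E(X)(\psi_i)$, and $1,\psi_i,\ldots,\psi_i^{Q-1}$ is a basis of $\E(x)$ over $\E(X)$. Since $\ell_\alpha\geq Q$, the map
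\[
\Lambda:\E(X)^I\to\E(x)^{\cA},\qquad(\Lambda y)_\alpha=\sum_{|\beta|\leq\ell_\alpha}\psi^\beta y_{\alpha\beta},
\]
is surjective.

\emph{Step 4: Comparing degrees.} Write $\psi_i=P_i/P_0$ as in the definition of height, and decompose
\[
P_0^{2\ell}\,\Gamma(\Lambda y)=\sum_{j=0}^{Q-1}x^j\,\Gamma_j(y)
\]
over $\E(X)$. The coefficients on the left are polynomials in $x$ of degree at most $2(n+\ell)e$. So the coefficients of the $\Gamma_j$ are polynomials in $X$ of degree at most $(n+\ell)e$. By Lemma \ref{lem:split}, the common zero set of the $\Gamma_j$ has codimension at least $Q/2\geq2n+1$.

We can therefore choose $2n+1$ linear combinations of the $\Gamma_j$, with coefficients in $\E$, that form a point $\Gamma^*$ of $\cB(\E(X))$. Indeed, suppose $i\leq2n$ combinations have been chosen and their zero set in $\Omega^R$ has pure codimension $i$. On none of its components do all the $\Gamma_j$ vanish. Since $\E$ is infinite, some further combination vanishes identically on none of them, and adding it gives pure codimension $i+1$.

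The point $\sigma(\Gamma^*)$ extends to a morphism $\mu:\PP^1_\E\to\cH_\E$, where $\PP^1_\E$ has coordinate $X$. By the choice of $\nu$,
\[
\deg\mu\leq\nu(n+\ell)e.
\]
The $P_i^Q$ are polynomials in $X$ with no common factor and with maximal degree $e$. Thus $\chi=[P_0^Q:\cdots:P_n^Q]$ is a morphism of degree $e$ from the same line to $\PP^n_\E$.

The nonzero vector $y=G(1,\psi^Q)\in\E(X)^I$ satisfies $\Lambda y=g(\psi)$. Hence $\sum_jx^j\Gamma_j(y)=0$, and so every $\Gamma_j(y)$ is zero. It follows that $(\mu,G\circ\chi)$ maps the generic point of $\PP^1_\E$, and therefore all of $\PP^1_\E$, into $\cV_\E$. Lemma \ref{lem:ample} gives $\deg\mu\geq\kappa e>\nu(n+\ell)e$. This contradiction completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:degree}}\label{sec:degree}
(a): Let $\varphi=(w_1,w_2^2,\ldots,w_n^2)$. Every element of $\F(\varphi)$ is killed by $\partial_2,\ldots,\partial_n$ and by $\partial_1^2$. By Theorem \ref{thm:known}(a), every symmetric matrix over $\F(\varphi)$ has an SBR. Conversely, let $\varphi$ be a finite substitution such that $f(\varphi)$ has an SBR. Then $\rank\varphi\leq1$ by Definition \ref{def:universal}, and $2^{n-1}$ divides $\deg\varphi$ by Lemma \ref{lem:rank}(ii).

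(b): Let $\varphi=(w_1,w_2,w_3^2,\ldots,w_n^2)$ and $0\neq r\in\F(\varphi)$. Since $\partial_b(\partial_cr/r)=\partial_c(\partial_br/r)$, the expression $\Theta_{abc}(r)=r^2\partial_a\partial_b(\partial_cr/r)$ is symmetric in $a,b,c$. It vanishes if $a=b$, and also if $c\geq3$. Any triple of indices can be permuted into one of these two cases, so $r$ is an SDQ by Lemma \ref{lem:SDQ}. Conversely, let $\varphi$ be a finite substitution such that $f(\varphi)$ is an SDQ. Then $\rank\varphi\leq2$, and $2^{n-2}$ divides $\deg\varphi$ by Lemma \ref{lem:rank}(ii). \qed

\section*{Appendix: Further Results and Discussion}
We first describe the substitutions of rank $n$ under which realizability is unchanged for all matrices. The choice $\varphi_i=w_i$ recovers Theorem \ref{thm:known}(b).

\begin{proposition}
For a substitution $\varphi$ of rank $n$, the following are equivalent:
\begin{itemize}
\item[(i)] Every square matrix $F$ over $\F(z)$ has an SBR over $\F(z)$ if and only if $F(\varphi)$ has an SBR over $\K(w)$.
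\item[(ii)] Each $\varphi_i$ has an SBR over $\K(w)$.
\end{itemize}
\end{proposition}
\begin{proof}
Since $z_i$ has an SBR, (i) implies (ii). Assume (ii), and let $J$ be the $n\times N$ Jacobian matrix of $\varphi$. The second derivatives of the $\varphi_i$ vanish, so for $r\in\F(z)$ the chain rule gives
\[
\big[\partial_a\partial_b\,r(\varphi)\big]_{a,b}=J^T\Big[\frac{\partial^2r}{\partial z_i\partial z_j}(\varphi)\Big]_{i,j}J.
\]
As $J$ has a right inverse, one of these matrices of second derivatives is zero exactly when the other is. Now (i) follows from Theorem \ref{thm:known}(a).
\end{proof}

Finally, the papers \cite{EOW26,SW26} treat affine and homogeneous realizations in parallel, the latter being those with $A_0=0$. Theorem \ref{thm:main} has no counterpart for scalar functions that are homogeneous of degree one. If $r\neq0$ is such a function, set
\[
\varphi_i=\frac{w_iw_n}{r(w)},\qquad i=1,\ldots,n.
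\]
These functions are homogeneous of degree one, and the substitution is birational, with inverse $w_i=z_i\,r(z)/z_n$. By homogeneity $r(\varphi)=w_n$, which has a homogeneous SBR.

\end{document}
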